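\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}

\title[Tail estimators for $\beta$-Jacobi ensembles via convexity]{On the efficiency of tail estimators for extremals of $\beta$-Jacobi ensembles: a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the $\beta$-Jacobi ensemble with $n$ particles and parameters $p_1,p_2$, where $p_1/p_2\to\sigma<\infty$, $n/p_1\to\gamma<1\wedge\sigma^{-1}$ and $\log n=o(\beta n)$. Ma and Wang estimate the tails of its rescaled extremals, beyond the limiting edges, by drawing the extreme particle from a truncated exponential law. We give a short self-contained proof of their theorem on the asymptotic efficiency of this estimator, and of their large deviation principles for the extremals. A comparison with the most likely configuration replaces the large deviations of the empirical measure, exponential tightness and the splitting into good and bad events. We treat their whole range of exponential rates. Efficiency holds in this range except in one degenerate case, where we show that it fails: along a subsequence, the rate is exponentially small in $\beta n$ and the truncation interval is exponentially long.
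\end{abstract}

\maketitle

\noindent{\bf AMS Classification Subjects 2020:} 60F10, 60B20, 65C05

\section{Introduction}

A large deviation principle gives only the exponential order of a small probability. To obtain its value one usually turns to importance sampling, and then has to control a second moment. For the extremals of $\beta$-Jacobi ensembles this was done by Ma and Wang \cite{MW}. The purpose of this paper is to derive both the tail probability and the second moment from one elementary estimate.

\subsection{Basic importance sampling}
Let $\Omega_n$ be events with $0<Q_n(\Omega_n)\to0$, and let $R_n$ be a probability measure that dominates $Q_n$ on $\Omega_n$. Under $R_n$, the variable $F_n=(\mathrm dQ_n/\mathrm dR_n)\mathbf 1_{\Omega_n}$ has mean $Q_n(\Omega_n)$, so its second moment is at least $Q_n(\Omega_n)^2$. It is called \emph{asymptotically efficient} \cite{AG} if
\[
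\lim_{n\to\infty}\frac{\log \E^{R_n}[F_n^2]}{2\log Q_n(\Omega_n)}=1 .
\]

\subsection{Motivations}
Let $\beta>0$, $p_1,p_2\ge n$ and $p=p_1+p_2$. The $\beta$-Jacobi ensemble $\mathcal J_n(p_1,p_2)$ is the random vector in $[0,1]^n$ with density
\begin{equation}\label{jacobi}
C_n^{p_1,p_2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n\lambda_i^{\alpha_1}(1-\lambda_i)^{\alpha_2},
\qquad \alpha_j=\frac{\beta(p_j-n+1)}2-1 .
\end{equation}
The parameters $\beta,p_1,p_2$ may depend on $n$. We work under the assumption of \cite{MW}, with the convention $1/0=\infty$:
\[
\mathbf A:\qquad \frac{p_1}{p_2}\to\sigma\in[0,\infty),\qquad \frac n{p_1}\to\gamma\in\Big[0,1\wedge\frac1\sigma\Big),\qquad \frac{\log n}{\beta n}\to0 .
\]
The rescaled particles are
\begin{equation}\label{scale}
X_i=\frac{p\lambda_i-p_1}{\sqrt{np_1}}\in(-a_n,b_n),\qquad a_n=\frac{p_1}{\sqrt{np_1}},\quad b_n=\frac{p_2}{\sqrt{np_1}},
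\end{equation}
with order statistics $X_{(1)}<\dots<X_{(n)}$. Note that $a_n\to a:=1/\sqrt\gamma$ and $b_n\to b:=1/(\sigma\sqrt\gamma)$.

Jiang, Leder and Xu \cite{JLX} simulated the upper tail of the $\beta$-Laguerre ensemble by sampling $n-1$ particles and adding the last one with an exponential law. Ma and Wang \cite{MW} carried this over to the Jacobi ensemble under $\mathbf A$, and in \cite{MW2} obtained strong efficiency in a narrower regime, for more distant thresholds. The proof in \cite{MW} follows the scheme of Ben Arous, Dembo and Guionnet \cite{BDG}. It splits the tail probability, and then the second moment, into four parts. Two parts are removed by tightness estimates, and a third by Ma's large deviation principle for the empirical measure \cite{Ma}. Recently Wang and Zeng \cite[Proposition 2.8]{WZ} proved a large deviation principle for the largest particle with far more general potentials, again building on one for the empirical measure.

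Our proof uses no result about the empirical measure as input. It has three steps.
\begin{enumerate}
\item The ordered particles have a log-concave density. A dilation about its mode $\xi$ bounds the exponential moments of their $\ell^1$ distance from $\xi$.
\item The sampling weight is bounded, for \emph{every} configuration, by its value at $\xi$ times an exponential of that distance. The weight at $\xi$ is log-concave in the added particle, so one tangent line controls its integral.
\item The tail probability is within a factor $n$ of the expected number of particles in the tail, and Jensen's inequality bounds that number from below.
\end{enumerate}
The normalizing constant cancels in the efficiency proof, and the Wachter, Marchenko--Pastur and semicircle regimes are treated together. The formulas of Selberg and Stirling serve only to evaluate the additive constant in the rate functions.

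The ingredients are known separately. The mode consists of zeros of a Jacobi polynomial, as Stieltjes found \cite[\S6.7]{Sz}. For the asymptotics of these zeros see \cite{MSV,DS}. We reprove what we need by the classical Riccati equation and Laguerre's inequality, used as in Krasikov \cite{Kr}. Dette and Nagel \cite{DN} and Huang and Harrow \cite{HH} compared the ensemble with Jacobi zeros through the tridiagonal model. Convexity of the energy is a standard tool for $\beta$-ensembles \cite{BEY,Jo}, and the dilation inequality is familiar for log-concave measures \cite{KM,FMW}. The one-particle density outside the support is studied in \cite{Fo,Bl,Oz}, and Jensen's inequality is a customary way to bound such integrals from below; see, for example, \cite{DLP}. Our contribution is to combine these facts into a proof that needs no truncation.

\subsection{Large deviations of scaled extremals}
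Put $\kappa=1+\sigma-\gamma\sigma$ and
\begin{gather*}
q(y)=(1+\sqrt\gamma\,y)(1-\sigma\sqrt\gamma\,y),\qquad \ell(y)=(1+\sigma-2\gamma\sigma)y+(1-\sigma)\sqrt\gamma,\\
u_\pm=\frac{(1-\sigma)\sqrt\gamma\pm2\sqrt\kappa}{1+\sigma}.
\end{gather*}
Expanding both sides shows that
\begin{equation}\label{disc}
\ell(y)^2-4\kappa q(y)=(1+\sigma)^2(y-u_-)(y-u_+).
\end{equation}
The polynomials $\ell$ and $q$ have no common zero, since $\ell(-a)=-(1+\sigma)(1-\gamma)a$ if $a<\infty$, and $\ell(b)=(1+\sigma)(1-\gamma\sigma)b$ if $b<\infty$. Hence \eqref{disc} gives $[u_-,u_+]\subset\{q>0\}=(-a,b)$. Define
\[
\nu(\mathrm dt)=\frac{(1+\sigma)\sqrt{(u_+-t)(t-u_-)}}{2\pi q(t)}\,\mathbf 1_{[u_-,u_+]}(t)\dd t
\]
and, on $(-a,b)$, the continuous functions
\[
\varphi(y)=-\int_0^y\frac{\ell(t)}{2q(t)}\dd t,\qquad \Phi(y)=\varphi(y)+\int\log|y-t|\,\nu(\mathrm dt).
\]
Finally let
\[
z=\frac12\log(1+\sigma)+\frac{\kappa}{2\gamma\sigma}\log\Big(1+\frac{\gamma\sigma}{\kappa}\Big),
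\]
where the last term means $1/2$ if $\gamma\sigma=0$. The objects $u_-,u_+,\nu,\varphi,z$ are those denoted in \cite{MW} by $\widetilde u_1,\widetilde u_2,\widetilde\nu_{\gamma,\sigma},\varphi_{\gamma,\sigma},z_{\gamma,\sigma}$. The next two statements are Theorems 1 and 2 of that paper.

\begin{thm}\label{maxldp}
Assume $\mathbf A$. Then $X_{(n)}$ obeys the large deviation principle at speed $\beta n$ with the good rate function $J$ equal to $-z-\Phi$ on $[u_+,b)$ and to $+\infty$ elsewhere. The only zero of $J$ is $u_+$.
\end{thm}

\begin{thm}\label{minldp}
Assume $\mathbf A$. Then $X_{(1)}$ obeys the large deviation principle at speed $\beta n$ with the good rate function $I$ equal to $-z-\Phi$ on $(-a,u_-]$ and to $+\infty$ elsewhere. The only zero of $I$ is $u_-$.
\end{thm}

\subsection{Asymptotic efficiency of the importance sampling estimators}
\subsubsection{\bf The estimators for $X_{(n)}$ and $X_{(1)}$}
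Let $Y_1<\dots<Y_{n-1}$ be the ordered points of $\mathcal J_{n-1}(p_1-1,p_2-1)$, with the same $\beta$, transformed by the same map \eqref{scale}. Take a threshold $x_n$ and a rate $r=r_n>0$. Given $Y$, put $\zeta=x_n\vee Y_{n-1}$ and draw a last point from the density
\begin{equation}\label{defh}
h(y)=\frac{re^{-r(y-\zeta)}}{1-e^{-r(b_n-\zeta)}},\qquad \zeta<y<b_n .
\end{equation}
Let $R$ be the law of the resulting ordered $n$-tuple, and $Q$ the law of $(X_{(1)},\dots,X_{(n)})$. The estimator of \cite{MW} is
\[
F_n=\frac{\mathrm dQ}{\mathrm dR}\,\mathbf 1_{\{X_{(n)}>x_n\}} .
\]
The main result is the following sharp form of \cite[Theorem 3 and Remark 2]{MW}.

\begin{thm}\label{maxeff}
Assume $\mathbf A$. Let $x_n\to x\in(u_+,b)$, and let $r>0$ satisfy $\limsup r/(\beta n)\le2J'(x)$. Put $\tau_n=1+\min\{1/r,\,b_n-x_n\}$. Then
\begin{equation}\label{main}
\log\frac{\E^R[F_n^2]}{\PP(X_{(n)}>x_n)^2}=\log\tau_n+o(\beta n).
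\end{equation}
Moreover, $F_n$ is asymptotically efficient if and only if $\log\tau_n=o(\beta n)$.
\end{thm}

\begin{rem}
The hypothesis in \cite{MW} is $0<r<2\beta(n-1)J'(x)$, and \eqref{main} covers all such rates. The condition $\log\tau_n=o(\beta n)$ is automatic if $\gamma\sigma>0$, or if $\log p_2=o(\beta n)$, or if $r\ge e^{-o(\beta n)}$. In particular it holds for constant $r$, and for the rate $\beta(n-1)J'(x)$ used in the algorithm of \cite{MW}. The condition is not stated there, but the proof discards a factor $1/r$. It cannot be omitted: for $\beta=2$, $p_1=2n$, $p_2=\lceil e^n\rceil$ and $r=e^{-n}$ we have $\log\tau_n\sim n$.
\end{rem}

\begin{rem}
The derivative $J'=-\Phi'$ is given by \eqref{Phiprime} below. For $\gamma\sigma>0$, the formula in \cite[Section 2]{MW} has the factor $\gamma\sigma$ where $(1+\sigma)/2$ is needed. Since $\gamma\sigma<(1+\sigma)/2$, the rates allowed by that formula are covered too.
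\end{rem}

For the lower tail, add to $Y$ a point with density proportional to $e^{ry}$ on $(-a_n,x_n\wedge Y_1)$. Call the law of the ordered $n$-tuple $T$, and put $G_n=(\mathrm dQ/\mathrm dT)\mathbf 1_{\{X_{(1)}<x_n\}}$. The next statement corresponds to \cite[Theorem 4]{MW}, where the negative number $I'(x)$ should be read as $|I'(x)|$.

\begin{thm}\label{mineff}
Assume $\mathbf A$. Let $x_n\to x\in(-a,u_-)$, and let $r>0$ satisfy $\limsup r/(\beta n)\le2|I'(x)|$. Put $\widehat\tau_n=1+\min\{1/r,\,a_n+x_n\}$. Then
\[
\log\frac{\E^T[G_n^2]}{\PP(X_{(1)}<x_n)^2}=\log\widehat\tau_n+o(\beta n).
\]
Moreover, $G_n$ is asymptotically efficient if and only if $\log\widehat\tau_n=o(\beta n)$.
\end{thm}

\subsubsection{\bf The estimator for $\lambda_{(n)}$}
Theorem \ref{maxeff} applies to $\PP(\lambda_{(n)}>t_n)$, with the same conditions on $r$, whenever $x_n=(pt_n-p_1)/\sqrt{np_1}$ has a limit in $(u_+,b)$; compare \cite[Theorem 5]{MW}. If $\gamma\sigma>0$, this includes every fixed threshold strictly between the limiting edge $\sigma(1+\sqrt\gamma\,u_+)/(1+\sigma)$ and $1$. If $\gamma\sigma=0$, it includes the moderate deviation thresholds $t_n=(p_1+\sqrt{np_1}\,(u_++y))/p$ with $y>0$. In the second case we measure from the $n$-dependent edge. Measuring from its limit, as in \cite{MW}, need not give a rare event.

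\medskip
Section \ref{secweight} contains the basic estimate. Section \ref{secldp} deduces the large deviations from it, and Section \ref{seceff} the efficiency. Three lemmas are proved in the Appendix. A reader who wants only \eqref{main} and the sufficiency part of Theorem \ref{maxeff} can skip Section \ref{secldp} and Lemma \ref{stirling}.

\section{The importance sampling weight}\label{secweight}

From now on $\mathbf A$ holds, $n$ is large and $N=\beta n$. Thus $N\to\infty$ and $\log n=o(N)$. With $k=n-1+2/\beta$ we have $k/n\to1$ and $\alpha_j=\beta(p_j-k)/2>0$. The function
\[
\varphi_n(y)=\frac{\alpha_1}N\log\Big(1+\frac y{a_n}\Big)+\frac{\alpha_2}N\log\Big(1-\frac y{b_n}\Big)
\]
is therefore strictly concave on $(-a_n,b_n)$. Its derivative is $-\ell_n/(2q_n)$, where
\[
q_n(y)=\Big(1+\frac y{a_n}\Big)\Big(1-\frac y{b_n}\Big),\qquad
\ell_n(y)=\frac{p-2k}{p_2}\,y+\frac kn\Big(\frac1{a_n}-\frac1{b_n}\Big).
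\]
The coefficients of $q_n$ and $\ell_n$ converge to those of $q$ and $\ell$. So $\varphi_n\to\varphi$, together with two derivatives, locally uniformly on $(-a,b)$. On this interval
\begin{equation}\label{concave}
-2\varphi''(y)=\frac{1-\gamma}{(1+\sqrt\gamma\,y)^2}+\frac{\sigma(1-\gamma\sigma)}{(1-\sigma\sqrt\gamma\,y)^2}>0 .
\end{equation}

For $m\in\{n-1,n\}$, define on $W_m=\{-a_n<y_1<\dots<y_m<b_n\}$ the energy
\[
H_m(y)=-\beta\sum_{i<j}\log(y_j-y_i)-N\sum_{i}\varphi_n(y_i),\qquad\text{and let}\quad Z_m=\int_{W_m}e^{-H_m}.
\]
Let $(Y_1,\dots,Y_m)$ have density $e^{-H_m}/Z_m$. For $m=n$ its law is $Q$. For $m=n-1$ it is the vector $Y$ of the introduction, because lowering $n,p_1,p_2$ by one leaves $\alpha_1,\alpha_2$ unchanged. The function $H_m$ is strictly convex and tends to $+\infty$ at the boundary of $W_m$, so it has a unique minimizer $\xi$. Put
\[
\Delta=\frac1n\sum_{i=1}^m|Y_i-\xi_i| .
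\]
Lemmas \ref{mode} and \ref{conc} show that, for both values of $m$,
\begin{gather}
u_--o(1)\le\xi_1<\xi_m\le u_++o(1),\qquad \frac1n\sum_i\delta_{\xi_i}\to\nu\ \text{ weakly},\label{fact1}\\
\E\, e^{KN\Delta}=e^{o(N)}\qquad\text{for every fixed }K>0 .\label{fact2}
\end{gather}
By Jensen's inequality, \eqref{fact2} implies $\E\Delta\to0$. Testing against bounded Lipschitz functions then gives
\begin{equation}\label{mean}
\E\,\frac1n\sum_i\delta_{Y_i}\to\nu\quad\text{weakly}.
\end{equation}
Lemma \ref{mode} also gives
\begin{equation}\label{Phiprime}
\Phi'(y)=\mp\frac{(1+\sigma)\sqrt{(y-u_-)(y-u_+)}}{2q(y)},
\end{equation}
with the minus sign on $(u_+,b)$ and the plus sign on $(-a,u_-)$. On both intervals $\Phi''<\varphi''<0$.

Unless we say otherwise, we now take $m=n-1$. The weight of an added particle at $y\in(-a_n,b_n)$ is
\[
w(y)=e^{N\varphi_n(y)}\prod_{i=1}^{n-1}|y-Y_i|^\beta .
\]
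With $B_n=Z_{n-1}/Z_n$, the form of the densities shows that, at the point $(Y,y)$,
\begin{equation}\label{Fn}
F_n=B_n\,w(y)/h(y),\qquad \zeta<y<b_n .
\end{equation}
By the symmetry of \eqref{jacobi}, it also shows that for every interval $\Lambda\subset(-a_n,b_n)$,
\begin{equation}\label{count}
\E\,\#\{i:X_i\in\Lambda\}=n\,\PP(X_1\in\Lambda)=B_n\,\E\int_\Lambda w(y)\dd y .
\end{equation}

\begin{prop}\label{key}
Assume $\mathbf A$. Let $x_n\to x\in(u_+,b)$ and $j\in\{1,2\}$. Let $r=r_n\ge0$ satisfy $\limsup r/N\le-j\Phi'(x)$. Then
\[
\lim_{n\to\infty}\frac1N\log\E\int_{x_n}^{b_n}e^{r(y-x_n)}\,w(y)^j\dd y=j\,\Phi(x).
\]
\end{prop}

\begin{proof}
Denote the expectation by $M_n$.

\emph{Upper bound.} The function
\[
\Phi_n(y)=\varphi_n(y)+\frac1n\sum_i\log(y-\xi_i)
\]
is concave on $(\xi_{n-1},b_n)$. By \eqref{fact1}, $\Phi_n\to\Phi$ and $\Phi_n'\to\Phi'$ pointwise on $(u_+,b)$. Put $\delta=(x-u_+)/2$. For large $n$ we have $y-\xi_i\ge\delta$ for all $y\ge x_n$ and all $i$, so
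\begin{equation}\label{triangle}
|y-Y_i|\le (y-\xi_i)+|Y_i-\xi_i|\le(y-\xi_i)\,e^{|Y_i-\xi_i|/\delta}.
\end{equation}
Fix $v\in(x,b)$. Multiplying these inequalities and bounding $\Phi_n$ by its tangent at $v$, we get
\[
w(y)\le e^{N\Delta/\delta}\,e^{N\Phi_n(y)}\le e^{N\Delta/\delta}\,e^{N[\Phi_n(v)+\Phi_n'(v)(y-v)]},\qquad x_n\le y<b_n .
\]
Since $\Phi'(v)<\Phi'(x)$, we have $r+jN\Phi_n'(v)\le-1$ for large $n$. Integration in $y$ therefore gives
\[
M_n\le \E\big[e^{jN\Delta/\delta}\big]\,e^{jN[\Phi_n(v)+\Phi_n'(v)(x_n-v)]}.
\]
By \eqref{fact2}, $\limsup N^{-1}\log M_n\le j[\Phi(v)+\Phi'(v)(x-v)]$. Let $v\downarrow x$.

\emph{Lower bound.} Fix a compact interval $\Lambda\subset(x,b)$ of positive length, and put $f(t)=|\Lambda|^{-1}\int_\Lambda\log|y-t|\dd y$. For large $n$ we have $M_n\ge\E\int_\Lambda w^j$. Jensen's inequality, applied jointly to $Y$ and a uniform point of $\Lambda$, gives
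\[
\frac1{jN}\log\frac{M_n}{|\Lambda|}\ge\frac1{|\Lambda|}\int_\Lambda\varphi_n(y)\dd y+\E\,\frac1n\sum_if(Y_i).
\]
The function $f$ is continuous and bounded below on $\mathbb R$. By \eqref{mean}, the lower limit of the right side is at least $|\Lambda|^{-1}\int_\Lambda\Phi$. Let $\Lambda$ shrink to $x$.
\end{proof}

The number of particles above $x_n$ lies between $\mathbf 1_{\{X_{(n)}>x_n\}}$ and $n\mathbf 1_{\{X_{(n)}>x_n\}}$, and $\log n=o(N)$. Hence \eqref{count} and the case $j=1$, $r=0$ of the proposition give
\begin{equation}\label{tail}
\log\PP(X_{(n)}>x_n)=\log B_n+N\Phi(x)+o(N)\qquad\text{if }x_n\to x\in(u_+,b).
\end{equation}

\section{Proofs of Theorems \ref{maxldp} and \ref{minldp}}\label{secldp}

\subsection{Proof of Theorem \ref{maxldp}}
By Lemma \ref{stirling}, $N^{-1}\log B_n\to z$. Thus \eqref{tail} becomes
\begin{equation}\label{right}
\frac1N\log\PP(X_{(n)}>x_n)\to-J(x)\qquad\text{if }x_n\to x\in(u_+,b).
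\end{equation}

\subsubsection{\bf The rate function}
By \eqref{Phiprime}, $J$ is strictly increasing on $[u_+,b)$. It tends to $+\infty$ at $b$: if $b<\infty$ then $J'$ has a pole there, and if $b=\infty$ this follows from convexity. So $J$ has compact level sets. By \eqref{right} and continuity, $J(u_+)\ge0$.

For the opposite inequality, take a small $\delta>0$ and put $\Lambda=(u_+-\delta,u_+)$ and $x=u_++3\delta$. For large $n$, every $\xi_i$ is at most $u_++\delta$. Then $x-\xi_i\ge2\delta$ and $|y-\xi_i|\le x-\xi_i$ for $y\in\Lambda$. As in \eqref{triangle}, $|y-Y_i|\le(x-\xi_i)e^{|Y_i-\xi_i|/\delta}$, so
\[
w(y)\le e^{N\Delta/\delta}\,e^{N[\Phi_n(x)+\varphi_n(y)-\varphi_n(x)]},\qquad y\in\Lambda .
\]
Since $\nu(\Lambda)>0$, the case $m=n$ of \eqref{mean} shows that the left side of \eqref{count} is eventually at least $1$. With \eqref{fact2} this gives $0\le z+\Phi(x)+\sup_\Lambda\varphi-\varphi(x)$. Letting $\delta\downarrow0$ yields $J(u_+)\le0$.

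\subsubsection{\bf Deviations to the left}
Let $x<u_+$ and take $m=n$. If $Y_n\le x$, then $\Delta\ge n^{-1}\sum_i(\xi_i-x)_+$, and this quantity tends to $c=\int(t-x)_+\,\nu(\mathrm dt)>0$. Markov's inequality and \eqref{fact2} bound the probability of this event by $e^{-KcN+o(N)}$ for every $K$. Hence
\begin{equation}\label{left}
\frac1N\log\PP(X_{(n)}\le x)\to-\infty\qquad\text{if }x<u_+ .
\end{equation}

\subsubsection{\bf Open and closed sets}
For $u_+<x<x'<b$, \eqref{right} and strict monotonicity give $\PP(x<X_{(n)}\le x')=e^{-NJ(x)+o(N)}$. As $J$ is continuous on $[u_+,b)$, this proves the lower bound for open sets. The upper bound is trivial for a closed set containing $u_+$. For any other closed set $C$, put $x_0=\inf(C\cap[u_+,\infty))>u_+$. Apply \eqref{left} to the part of $C$ below $u_+$. Apply \eqref{right} to the rest, and let $x\uparrow x_0\wedge b$. \qed

\subsection{Proof of Theorem \ref{minldp}}\label{reflect}
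Reflect all particles through the origin. This replaces $\varphi_n,\varphi,\Phi,\nu,\xi$ by their reflections, exchanges $a_n$ with $b_n$ and $a$ with $b$, turns $u_\pm$ into $-u_\mp$, and leaves $\Delta$ and $B_n$ unchanged. It preserves the concavity and convergence of $\varphi_n$, and the statements \eqref{fact1}--\eqref{Phiprime} cover both edges. These are the only properties of the model that the proofs above used. So Proposition \ref{key}, \eqref{tail} and the proof of Theorem \ref{maxldp} apply to the reflected system, whose largest particle is $-X_{(1)}$. \qed

\section{Proofs of Theorems \ref{maxeff} and \ref{mineff}}\label{seceff}

\subsection{Proof of Theorem \ref{maxeff}}
Write $\pi_n=\PP(X_{(n)}>x_n)$. Since $\zeta\ge x_n$, formula \eqref{defh} gives $1/h(y)\le\tau_ne^{r(y-x_n)}$ on $(\zeta,b_n)$. By \eqref{Fn}, Proposition \ref{key} with $j=2$, and \eqref{tail},
\begin{equation}\label{second}
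\begin{aligned}
\pi_n^2\le\E^R[F_n^2]&=B_n^2\,\E\int_\zeta^{b_n}\frac{w(y)^2}{h(y)}\dd y\\
&\le\tau_nB_n^2\,e^{2N\Phi(x)+o(N)}=\tau_n\,\pi_n^2\,e^{o(N)} .
\end{aligned}
\end{equation}
Fix $v\in(u_+,x)$. Comparing \eqref{tail} at $x_n$ and at $v$ gives
\[
\pi_n=\PP(X_{(n)}>v)\,e^{N[\Phi(x)-\Phi(v)]+o(N)}\le e^{-cN}
\]
for some $c>0$ and all large $n$. Together with \eqref{second}, this proves that $F_n$ is asymptotically efficient when $\log\tau_n=o(N)$.

It remains to show that the factor $\tau_n$ is really present. If $b<\infty$, then $\tau_n$ is bounded and \eqref{second} already gives \eqref{main}. If $b=\infty$, consider the event $\Omega_n=\{x_n<X_{(n)}\le x_n+1\}$. By \eqref{tail}, $Q(\Omega_n)\sim\pi_n$. On $\Omega_n$ we have $\zeta\le x_n+1$, so the inequality $s/(1-e^{-s})\le1+s$ gives, for large $n$,
\[
h(y)\le r+\frac1{b_n-x_n-1}\le\frac3{\tau_n-1}.
\]
Thus $R(\Omega_n)\le\min\{1,3/(\tau_n-1)\}\le4/\tau_n$. By the Cauchy--Schwarz inequality,
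\[
\E^R[F_n^2]\ge\frac{Q(\Omega_n)^2}{R(\Omega_n)}\ge\Big(\frac14-o(1)\Big)\tau_n\pi_n^2 .
\]
This proves \eqref{main}. Since $\log\pi_n\sim-NJ(x)$ by \eqref{right}, efficiency forces $\log\tau_n=o(N)$. \qed

\subsection{Proof of Theorem \ref{mineff}}
Under the reflection of Section \ref{reflect}, $T$ becomes the measure $R$ of the reflected system with threshold $-x_n$, and $\widehat\tau_n$ becomes its $\tau_n$. The preceding proof applies unchanged. \qed

\section{Appendix}

In the three lemmas $\mathbf A$ is assumed, and in the first two $m\in\{n-1,n\}$. From Section \ref{secweight} they use only the material that precedes \eqref{fact1}, and the definition of $B_n$. The first lemma is deterministic.

\begin{lem}\label{mode}
The minimizer $\xi$ of $H_m$ satisfies \eqref{fact1}, and $\Phi$ satisfies \eqref{Phiprime}.
\end{lem}

\begin{proof}
Let $P(y)=\prod_i(y-\xi_i)$. Since $P''(\xi_i)/P'(\xi_i)=2\sum_{j\ne i}(\xi_i-\xi_j)^{-1}$, the equation $\nabla H_m(\xi)=0$ says that $q_nP''-n\ell_nP'$ vanishes at every $\xi_i$. This polynomial has degree at most $m$, so
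\begin{equation}\label{ode}
q_nP''-n\ell_nP'+n^2\kappa_nP=0
\end{equation}
for a constant $\kappa_n$. The coefficient of $y^m$ gives
\[
\kappa_n=\frac{m(m-1)}{n^2a_nb_n}+\frac mn\,\ell_n'\to\kappa .
\]

The polynomial $U=P/(y-\xi_i)$ has only real zeros, so $(U'/U)'\le0$ at $\xi_i$. In terms of $P$ this is Laguerre's inequality $4P'P'''\le3(P'')^2$ at $\xi_i$. At the same point, \eqref{ode} and its derivative give
\[
q_n\frac{P''}{P'}=n\ell_n,\qquad q_n^2\frac{P'''}{P'}=n\ell_n(n\ell_n-q_n')-q_n(n^2\kappa_n-n\ell_n').
\]
Hence every $\xi_i$ satisfies the quadratic inequality
\[
\ell_n^2-4\kappa_nq_n+\frac4n(\ell_n'q_n-\ell_nq_n')\le0 .
\]
By \eqref{disc}, the coefficients of the left side converge to those of $(1+\sigma)^2(y-u_-)(y-u_+)$. This proves the first part of \eqref{fact1}.

Any subsequential limit $\mu$ of $n^{-1}\sum_i\delta_{\xi_i}$ is therefore a probability measure on $[u_-,u_+]$. By \eqref{ode}, the function $S_n=P'/(nP)$ satisfies $q_n(S_n^2+S_n'/n)-\ell_nS_n+\kappa_n=0$. Passing to the limit, $S(y)=\int(y-t)^{-1}\mu(\mathrm dt)$ satisfies $qS^2-\ell S+\kappa=0$ on $\mathbb C\setminus[u_-,u_+]$. Thus $(\ell-2qS)^2=\ell^2-4\kappa q$. As $y\to\infty$ we have $S\sim1/y$, hence $\ell-2qS\sim(1+\sigma)y$. By \eqref{disc},
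\begin{equation}\label{stieltjes}
\ell(y)-2q(y)S(y)=(1+\sigma)\sqrt{(y-u_-)(y-u_+)},
\end{equation}
with the branch of the root that is asymptotic to $y$. Since $q>0$ on $[u_-,u_+]$, Stieltjes inversion gives $\mu=\nu$. Finally, $\Phi'=S-\ell/(2q)$ outside the support, so \eqref{stieltjes} gives \eqref{Phiprime}.
\end{proof}

The second lemma takes the place of the large deviations of the empirical measure and of the tightness estimates.

\begin{lem}\label{conc}
For every fixed $K>0$ we have $\log\E\,e^{KN\Delta}=o(N)$.
\end{lem}

\begin{proof}
Put $H=H_m-H_m(\xi)$ and let $0<t<1$. The map $y\mapsto\xi+(1-t)(y-\xi)$ sends $W_m$ into itself and has Jacobian $(1-t)^m$. By convexity,
\[
\int_{W_m}e^{-(1-t)H(y)}\dd y\le\int_{W_m}e^{-H(\xi+(1-t)(y-\xi))}\dd y\le(1-t)^{-m}\int_{W_m}e^{-H(y)}\dd y .
\]
In other words,
\begin{equation}\label{dilation}
\E\,e^{tH(Y)}\le(1-t)^{-m}.
\end{equation}

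Fix $\varepsilon>0$ with $[u_--2\varepsilon,u_++2\varepsilon]\subset(-a,b)$. By \eqref{concave} there is $c>0$ such that $-\varphi_n''\ge2c$ on this interval for large $n$. By Lemma \ref{mode}, the interval eventually contains all the points $\xi_i\pm\varepsilon$. So the nonnegative convex function
\[
d_i(y)=\varphi_n(\xi_i)+\varphi_n'(\xi_i)(y-\xi_i)-\varphi_n(y)
\]
vanishes at $\xi_i$ and is at least $c\varepsilon^2$ at $\xi_i\pm\varepsilon$. It follows that $d_i(y)\ge c\varepsilon(|y-\xi_i|-\varepsilon)$ on the whole of $(-a_n,b_n)$. The interaction term of $H_m$ lies above its tangent plane at $\xi$, and $\nabla H_m(\xi)=0$. Therefore
\[
H(Y)\ge N\sum_id_i(Y_i)\ge c\varepsilon nN(\Delta-\varepsilon).
\]
Taking $t=K/(c\varepsilon n)$ in \eqref{dilation}, we obtain
\[
1\le\E\,e^{KN\Delta}\le e^{K\varepsilon N}\Big(1-\frac K{c\varepsilon n}\Big)^{-n}.
\]
The last factor stays bounded as $n\to\infty$, and $\varepsilon$ can be taken arbitrarily small.
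\end{proof}

The last lemma evaluates the constant in the rate functions. This computation also appears in \cite{MW}. We group the factors so that the errors are $o(N)$ however fast $p_1$ and $p_2$ grow.

\begin{lem}\label{stirling}
We have $N^{-1}\log B_n\to z$.
\end{lem}

\begin{proof}
Put $\theta=\beta/2$. Selberg's integral \cite[Section 2.5]{AGZ} states that
\[
C_n^{p_1,p_2}=\prod_{j=1}^n\frac{\Gamma(1+\theta)\,\Gamma(\theta(p-n+j))}{\Gamma(1+\theta j)\,\Gamma(\theta(p_1-n+j))\,\Gamma(\theta(p_2-n+j))}.
\]
The change of variables \eqref{scale} then gives
\[
\frac{B_n}n=\frac{C_n^{p_1,p_2}}{C_{n-1}^{p_1-1,p_2-1}}\Big(\frac{\sqrt{np_1}}p\Big)^{1+\beta(n-1)}\Big(\frac{p_1}p\Big)^{\alpha_1}\Big(\frac{p_2}p\Big)^{\alpha_2}=A_1A_2A_3,
\]
where
\begin{gather*}
A_1=\frac{\sqrt{np_1}}p\,\frac{\Gamma(\theta p)}{\Gamma(\theta p_1)\Gamma(\theta p_2)}\Big(\frac{p_1}p\Big)^{\theta p_1-1}\Big(\frac{p_2}p\Big)^{\theta p_2-1},\\
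A_2=\frac{\Gamma(1+\theta)}{\Gamma(1+\theta n)}(\theta n)^{\theta(n-1)},\qquad
A_3=\frac{\Gamma(\theta(p-1))}{\Gamma(\theta(p-n))}(\theta p_2)^{-\theta(n-1)} .
\end{gather*}
We apply Stirling's formula. For $A_2$ we use it in the form $\log\Gamma(1+s)=s\log s-s+O(\log(2+s))$, which is uniform in $s>0$. The result is $A_1\sim\sqrt{\theta np/(2\pi p_2)}=e^{o(N)}$ and
\begin{align*}
\log A_2&=\theta(n-1)-\theta\log n+O(\log N),\\
\log A_3&=-\theta(n-1)+\theta(n-1)\log\frac{p-1}{p_2}+\theta(p-n)\log\Big(1+\frac{n-1}{p-n}\Big)+O(1).
\end{align*}
Add these, divide by $N=2\theta n$, and use $p/p_2\to1+\sigma$ and $n/(p-n)\to\gamma\sigma/\kappa$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{AG} S. Asmussen and P. W. Glynn, \emph{Stochastic Simulation: Algorithms and Analysis}, Springer, 2007.

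\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet, Aging of spherical spin glasses, \emph{Probab. Theory Related Fields} 120 (2001), 1--67.

\bibitem{Bl} T. Bloom, Large deviation for outlying coordinates in beta ensembles, arXiv:1304.1446.

\bibitem{BEY} P. Bourgade, L. Erd\H os and H.-T. Yau, Edge universality of beta ensembles, arXiv:1306.5728.

\bibitem{DN} H. Dette and J. Nagel, Some asymptotic properties of the spectrum of the Jacobi ensemble, arXiv:0904.4091.

\bibitem{DS} H. Dette and W. J. Studden, Some new asymptotic properties for the zeros of Jacobi, Laguerre and Hermite polynomials, \emph{Constr. Approx.} 11 (1995), 227--238.

\bibitem{DLP} C. Dworaczek Guera, G. Lambert and L. Peilen, Mesoscopic transition for $\beta$-ensembles at intermediary temperature, arXiv:2609.25301.

\bibitem{Fo} P. J. Forrester, Large deviation eigenvalue density for the soft edge Laguerre and Jacobi $\beta$-ensembles, arXiv:1201.3055.

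\bibitem{FMW} M. Fradelizi, M. Madiman and L. Wang, Optimal concentration of information content for log-concave densities, arXiv:1508.04093.

\bibitem{HH} Y. Huang and A. W. Harrow, Improved concentration of Laguerre and Jacobi ensembles, arXiv:2211.11203.

\bibitem{JLX} T. Jiang, K. Leder and G. Xu, Rare-event analysis for extremal eigenvalues of white Wishart matrices, arXiv:1408.6892.

\bibitem{Jo} S. G. G. Johnston, Log-concavity and concentration bounds for $\beta$-ensemble gaps, arXiv:2601.04869.

\bibitem{KM} B. Klartag and V. D. Milman, Geometry of log-concave functions and measures, \emph{Geom. Dedicata} 112 (2005), 169--182.

\bibitem{Kr} I. Krasikov, On extreme zeros of classical orthogonal polynomials, arXiv:math/0306286.

\bibitem{Ma} Y. Ma, Limit theorems and large deviations for $\beta$-Jacobi ensembles at scaling temperatures, \emph{Acta Math. Sin. (Engl. Ser.)} 39 (2023).

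\bibitem{MW} Y. Ma and S. Wang, Asymptotically efficient estimators for tail probabilities of extremals of $\beta$-Jacobi ensembles, arXiv:2409.16868.

\bibitem{MW2} Y. Ma and S. Wang, Importance sampling for the extremal eigenvalue of $\beta$-Jacobi ensemble, arXiv:2409.16873.

\bibitem{MSV} D. S. Moak, E. B. Saff and R. S. Varga, On the zeros of Jacobi polynomials $P_n^{(\alpha_n,\beta_n)}(x)$, \emph{Trans. Amer. Math. Soc.} 249 (1979), 159--162.

\bibitem{Oz} I. Ozeki, A remark on Jacobi ensemble, arXiv:2203.13402.

\bibitem{Sz} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{WZ} S. Wang and Q. Zeng, Lower tail large deviations of the extreme eigenvalue of $\beta$-ensembles, arXiv:2611.41242.

\end{thebibliography}

\end{document}
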